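# Pairwise Comparison versus Utility Functions: A Note on the Price of Ranking by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**—A ranking of $m$ labels can be predicted with one classifier for each pair of labels, or by sorting one utility function for each label. We determine how much the second approach can lose against the first. If linear pairwise classifiers are error-free, then linear utilities can achieve a Spearman correlation of $1/2+1/m$ and a Kendall correlation of $1/3+4/(3m)$, up to an arbitrarily small error. Both values are optimal for every $m$, even if polynomial utilities of any fixed degree are admitted. If the pairwise models instead output exact probabilities and reach Spearman correlation $\rho$, the guarantee becomes $\rho^2/2$, and the exponent cannot be lowered. Finally, we decompose the linear ensembles that are transitive on the whole feature space. Any advantage they have over linear utilities comes from parts that depend on a single angle.

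## I. INTRODUCTION

Imagine a travel portal that orders its holiday offers for each visitor. For any two offers, it has a linear rule that tells from the visitor's features which one she prefers, and these rules never fail. Since there are so many of them, the portal would like to replace them by one linear score per offer. All preferences are transitive and all pairwise decisions are linear, so one might expect the replacement to cost little. How much can it cost?

The question is suggested by the note of Hüllermeier and Fürnkranz [10] on *ranking by pairwise comparison* (RPC). They prove that RPC maximizes the expected Spearman correlation when its base learners are ideal. They also argue that the pairwise problems tend to be simpler than the problem of finding mutually consistent utility functions, and they leave the comparison of the two approaches open. We measure this difference with their criterion and under their assumption of ideal base learners.

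For many labels, the portal can always keep one half of the Spearman correlation, and in general no more. Likewise, it may be forced to misorder a third of all pairs. Polynomial scores of any fixed degree have exactly the same worst case.

Section II fixes the setting and reviews earlier work. Section III converts pairwise models into utilities, and Section IV proves that the conversion is optimal. Section V treats ensembles that are transitive everywhere.

## II. PREFERENCE MODELS

### A. The Ranking Problem

We identify the labels with $1,\dots,m$, where $m\ge2$, and write $\tau(i)$ for the position of label $i$ in a ranking $\tau\in\mathcal S_m$. For $i\ne j$, let $s_{ij}(\tau)=1$ if $\tau(i)<\tau(j)$, and $s_{ij}(\tau)=-1$ otherwise. Put

$$r_i(\tau)=\sum_{j\neq i}s_{ij}(\tau)=m+1-2\tau(i),\qquad N=\binom m2,\qquad Q=\|r(\tau)\|^2=\frac{2(m+1)}{3}N .$$

The Spearman and Kendall correlations of two rankings are

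$$\rho(\sigma,\tau)=\frac{\langle r(\sigma),r(\tau)\rangle}{Q}=\frac1Q\sum_{i<j}s_{ij}(\sigma)\big(r_i(\tau)-r_j(\tau)\big), \tag{1}$$

$$\kappa(\sigma,\tau)=\frac1N\sum_{i<j}s_{ij}(\sigma)\,s_{ij}(\tau). \tag{2}$$

A *problem* is a probability distribution of pairs $(x,\tau)\in\mathbb R^l\times\mathcal S_m$, with an arbitrary number $l$ of features. We write $\bar s_{ij}$ and $\bar r_i$ for the conditional expectations of $s_{ij}(\tau)$ and $r_i(\tau)$ given $x$.

### B. Two Approaches to Ranking

RPC orders the labels by the sums of the votes they receive from the base learners. The assumption in [10] is that the vote for $i$ against $j$ equals $\Pr(\tau(i)<\tau(j)\mid x)$. RPC then sorts by $\bar r_i$, so by (1) its expected correlation is

$$\rho_{\rm RPC}=\frac1Q\,\mathbb E\sum_{i<j}|\bar r_i-\bar r_j|, \tag{3}$$

and no predictor does better.

We consider two cases in which linear base learners can meet this assumption. In both, $g_{ij}=-g_{ji}$ are affine functions on $\mathbb R^l$.

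- A problem is *separable* if $s_{ij}(\tau)\,g_{ij}(x)>0$ almost surely for all $i\neq j$. In this case $\rho_{\rm RPC}=1$.
- A problem is *soft-linear* if $\Pr(\tau(i)<\tau(j)\mid x)=F(g_{ij}(x))$, where $F$ is a continuous distribution function with $F(-z)=1-F(z)$. Logistic and probit models are examples.

A *utility model of degree $k$* is a tuple $f=(f_1,\dots,f_m)$ of polynomials of degree at most $k$. It predicts the ranking $\sigma_f(x)$ that sorts the values $f_i(x)$ in decreasing order, with ties broken by label index. Let $\rho(f)$ and $\kappa(f)$ be its expected correlations with $\tau$, and let $\rho_k$ and $\kappa_k$ be their suprema over all models of degree $k$. The case $k=1$, which we call linear, is the model of constraint classification [9].

Linear utilities yield linear pairwise classifiers through $g_{ij}=f_i-f_j$, so only the opposite direction is in question. The two approaches were compared experimentally in [11]. The closest theoretical result we know is due to Daniely, Sabato and Shalev-Shwartz [5]. They show that all-pairs linear classifiers are strictly more expressive than linear winner-takes-all classifiers once there are enough classes. Their result concerns classification, where the pairwise decisions need not be transitive. In ranking, transitivity yields a positive guarantee, which we shall determine exactly.

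## III. FROM PAIRWISE MODELS TO UTILITIES

We compare all labels with one random pivot, as in the first step of QuickSort-based ranking [1], [2]. The later steps of QuickSort depend on $x$ and are not available to us. Instead, we put the utilities on widely separated scales, in random order. Separated scales also underlie the simulation of tree classifiers in [5].

Choose a label $p$ and a bijection $\pi$ from the other labels to $\{1,\dots,m-1\}$ uniformly at random. Let $\theta=0$ for a separable problem. For a soft-linear problem, draw $\theta$ independently with distribution function $F$. For $C>1$, define

$$f_p=0,\qquad f_i=C^{\pi(i)}\,(g_{ip}-\theta)\quad(i\neq p). \tag{4}$$

**Lemma 1:** For almost every $x$ and all $i\ne j$,

$$\lim_{C\to\infty}\mathbb E_{p,\pi,\theta}\;s_{ij}(\sigma_f(x))=\frac1m\Big(\bar s_{ij}+\frac{\bar r_i-\bar r_j}{2}\Big). \tag{5}$$

*Proof:* In both cases, $g_{ip}(x)-\theta$ is almost surely nonzero, and its sign has expectation $\bar s_{ip}$. If $p\in\{i,j\}$, the sign of $f_i-f_j$ therefore has expectation $\bar s_{ij}$.

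Otherwise, for large $C$, this sign is that of $g_{ip}-\theta$ if $\pi(i)>\pi(j)$, and that of $-(g_{jp}-\theta)$ if not. Hence the limit equals

$$\frac1m\Big(2\bar s_{ij}+\frac12\sum_{p\ne i,j}(\bar s_{ip}-\bar s_{jp})\Big).$$

The sum over $p$ is $\bar r_i-\bar r_j-2\bar s_{ij}$, which gives (5). $\square$

**Theorem 2:** Every separable problem satisfies

$$\rho_1\ge\frac12+\frac1m,\qquad \kappa_1\ge\frac13+\frac4{3m}.$$

Every soft-linear problem satisfies $\rho_1\ge\big(\frac12+\frac1m\big)\rho_{\rm RPC}^2$.

*Proof:* Sum (5) over $j\neq i$ and use $\sum_j\bar r_j=0$. This shows that the mean of $r(\sigma_f(x))$ tends to $(\frac12+\frac1m)\bar r$. A supremum is at least an average, so bounded convergence gives

$$\rho_1\ge\Big(\frac12+\frac1m\Big)\frac{\mathbb E\|\bar r\|^2}{Q}.$$

In the separable case, $\bar r=r(\tau)$ and the last fraction is 1. In general, the Cauchy–Schwarz inequality gives $\rho_{\rm RPC}\le\mathbb E\|\bar r\|/\sqrt Q$, so the fraction is at least $\rho_{\rm RPC}^2$.

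For a separable problem, inserting (5) into (2) and using (1) with $\sigma=\tau$ gives

$$\kappa_1\ge\frac1m\Big(1+\frac{Q}{2N}\Big)=\frac{m+4}{3m}. \qquad\square$$

*Remark:* The proof only requires that the $g_{ij}$ and the utilities come from the same vector space of functions containing the constants. It therefore also applies to kernel models with a bias term.

## IV. THE PRICE OF UTILITY FUNCTIONS

The model (4) discards all but $m-1$ of the base learners. Nevertheless, no utility model of bounded degree improves on it in the worst case.

### A. Features on Many Scales

We use one feature for each pair $e=ij$ with $i<j$. Let $T\in\{\pm1\}^N$ be a random sign vector, whose joint distribution with $\tau$ will be chosen later. Let $t$ be uniform on $\{1,\dots,L\}^N$ and independent of $(T,\tau)$. Define

$$x_e=T_e\,B^{t_e},\qquad B=2\cdot3^N. \tag{6}$$

We regard a set $G$ of pairs as a graph and write $\chi_G(T)=\prod_{e\in G}T_e$.

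An exponent $\alpha$ *dominates* the polynomial $h=\sum_\beta c_\beta x^\beta$ at $t$ if

$$|c_\alpha|B^{\alpha\cdot t}>\sum_{\beta\ne\alpha}|c_\beta|B^{\beta\cdot t}.$$

In tropical geometry, this condition is known as lopsidedness [15].

**Lemma 3:** A nonzero polynomial of degree at most $k$ has a dominating exponent at $t$ with probability at least $1-2kN/L$.

*Proof:* For $c_\beta\neq0$ and $y\in\mathbb R^N$, let $\ell_\beta(y)=\log_B|c_\beta|+\beta\cdot y$, and let $\Phi=\max_\beta\ell_\beta$. On a line parallel to a coordinate axis, $\Phi$ is convex and piecewise affine, with slopes in $\{0,\dots,k\}$. It thus has at most $k$ kinks, and each kink is at distance less than 1 from at most two integers. With probability at least $1-2kN/L$, therefore, $\Phi$ is affine on all $N$ segments $[t-\mathbf 1_e,t+\mathbf 1_e]$, where $\mathbf 1_e$ is the unit vector of coordinate $e$.

For such a $t$, choose $\alpha$ with $\ell_\alpha(t)=\Phi(t)$. On each segment, $\Phi-\ell_\alpha$ is affine, nonnegative and zero at the midpoint, so it vanishes. Thus $\ell_\alpha\ge\ell_\beta$ at all points $t\pm\mathbf 1_e$, which means that

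$$\ell_\alpha(t)-\ell_\beta(t)\ge\|\alpha-\beta\|_\infty .$$

Fewer than $(2n+1)^N\le3^{nN}$ exponents have distance $n\ge1$ from $\alpha$. It follows that

$$\sum_{\beta\ne\alpha}B^{\ell_\beta(t)-\ell_\alpha(t)}<\sum_{n\ge1}3^{nN}B^{-n}=1. \qquad\square$$

**Lemma 4:** Let $f$ be a utility model of degree $k$, and let $\delta=2kN^2/L$. With probability at least $1-\delta$ over $t$, there are graphs $G_{ij}$ and signs $\eta_{ij}$, depending only on $f$ and $t$, such that

$$s_{ij}(\sigma_f(x))=\eta_{ij}\,\chi_{G_{ij}}(T)\qquad\text{for all }T\text{ and all }i<j,$$

and at most $m-1$ different nonempty graphs occur among the $G_{ij}$.

*Proof:* If $f_i-f_j$ is the zero polynomial, the predicted order of $i$ and $j$ is constant, and we take $G_{ij}=\emptyset$. By Lemma 3, all other differences have a dominating exponent with probability at least $1-\delta$. If $\alpha$ dominates $f_i-f_j$, this difference has the sign of its term $c_\alpha x^\alpha$. We then take $G_{ij}=\{e:\alpha_e\text{ is odd}\}$.

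Suppose that $h_1,\dots,h_n$ are differences with distinct dominating exponents $\alpha_1,\dots,\alpha_n$. Form the matrix whose $(a,b)$ entry is $B^{\alpha_b\cdot t}$ times the coefficient of $x^{\alpha_b}$ in $h_a$. It is strictly diagonally dominant and hence nonsingular. So $h_1,\dots,h_n$ are linearly independent. They lie in the span of $f_1-f_m,\dots,f_{m-1}-f_m$, and therefore $n\le m-1$. $\square$

### B. Parities and Rank Correlation

Let $\tau$ be uniformly distributed, and abbreviate $\chi_G=\chi_G(s(\tau))$. We need to know how well such a parity can predict the order of two labels. The means $\mathbb E\chi_G$ were introduced by Kalai [12] in connection with Condorcet's paradox. The vertex-deletion step used below appears in [4, Corollary 3.6].

**Lemma 5:**

(a) If $G\neq\emptyset$, then $|\mathbb E\chi_G|\le1/3$.

(b) If $G\ne\{ij\}$, then $|\mathbb E[\chi_G\,(r_i-r_j)]|\le(m+1)/3$.

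*Proof:* Generate $\tau$ by sorting independent uniform variables $U_1,\dots,U_m\in[-1,1]$ in decreasing order. Then $\mathbb E[s_{vw}\mid U_v]=U_v$ and $\mathbb E[U_v\mid\tau]=r_v/(m+1)$. Replacing $U$ by $-U$ multiplies $\chi_G$ by $(-1)^{|G|}$, so $\mathbb E\chi_G=0$ if $|G|$ is odd. We write $G-v$ for $G$ without the edges at $v$. Both parts are proved by induction on $|G|$.

(a) If $G$ is a star with center $v$ and $n\ge1$ edges, then $|\mathbb E\chi_G|=|\mathbb EU_v^n|\le1/3$. Otherwise, condition on which vertex $v$ of $G$ is ranked first among the vertices of $G$. The others remain in uniformly random order, and $\chi_G$ equals $\chi_{G-v}$ up to a fixed sign. Each $G-v$ is nonempty, so the induction hypothesis applies.

(b) Put $b(G)=\mathbb E[\chi_G(U_i-U_j)]$. We must show that $|b(G)|\le1/3$. For the excluded graph, $|b(\{ij\})|=2/3$. If $|G|$ is even, then $b(G)=0$ by the symmetry above. So let $n=|G|$ be odd.

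First let $G$ be a star with center $i$. If $j$ is not a leaf, then $|b(G)|=\mathbb EU_i^{n+1}\le1/3$. If $j$ is a leaf, then $n\ge3$ and

$$|b(G)|=\mathbb E\big[U_i^{n-1}|U_i-U_j|\big]=\tfrac12\,\mathbb E\big[U_i^{n-1}(1+U_i^2)\big]\le\tfrac4{15}.$$

Stars with center $j$ are treated in the same way.

In the remaining case, $G-i$ and $G-j$ are nonempty. Add a label $0$ with its own independent variable $U_0$, so that

$$b(G)=\mathbb E[\chi_G\,(s_{i0}-s_{j0})].$$

Condition on the label $v$ that comes first among $0,i,j$ and the vertices of $G$. These labels are equally likely, and the conditional means are as follows.

- For $v=0$, the mean is 0.
- For $v=i$, it is $\pm(\mathbb E\chi_{G-i}-\mathbb E[\chi_{G-i}\,s_{j0}])$. One of the two graphs involved has an odd number of edges and contributes 0. By (a), the other contributes at most $1/3$ in absolute value. The case $v=j$ is symmetric.
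- For any other $v$, it is $\pm b(G-v)$. By induction, its absolute value is at most $1/3$, unless $G-v=\{ij\}$, in which case it is $2/3$.

If the exception occurred for two labels $v$ and $w$, we would have $G=\{ij,vw\}$, which has even size. So it occurs at most once, and the case $v=0$ compensates for it. $\square$

**Theorem 6:** For all $m\ge2$ and all $k\ge1$,

$$\inf\rho_k=\frac12+\frac1m,\qquad\inf\kappa_k=\frac13+\frac4{3m},$$

where the infima range over all separable problems with $m$ labels.

*Proof:* Theorem 2 gives the lower bounds. For the upper bounds, let $\tau$ be uniform and use (6) with $T_{ij}=s_{ij}(\tau)$. This problem is separable, with $g_{ij}(x)=x_{ij}$ for $i<j$.

Let $f$ have degree $k$, and condition on a value of $t$ for which the conclusion of Lemma 4 holds. The ranking $\tau$ is still uniform. At most $m-1$ pairs satisfy $G_{ij}=\{ij\}$, and each of them contributes at most $1/N$ to the expectations of (1) and (2).

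Every other pair contributes at most $(m+1)/(3Q)=1/(2N)$ to (1), by Lemma 5(b). It contributes at most $1/(3N)$ to (2), by Lemma 5(a) applied to the symmetric difference of $G_{ij}$ and $\{ij\}$.

The remaining values of $t$ have probability at most $\delta$. Since $(m-1)/N=2/m$, we obtain

$$\rho(f)\le\frac12+\frac1m+\frac{2kN^2}{L},\qquad \kappa(f)\le\frac13+\frac4{3m}+\frac{2kN^2}{L}. \tag{7}$$

These bounds hold for all $f$ of degree $k$, and $L$ can be chosen arbitrarily large. $\square$

*Remark:* In this problem, each base learner is a decision stump on a single feature.

### C. Degree and Margin

In Theorem 6, the problem depends on the degree. We now ask which degree a given problem requires. Say that a separable problem has *margin* $\gamma\in(0,1)$ if the $g_{ij}$ can be chosen with $\gamma\le|g_{ij}(x)|\le1$ almost surely. The upper bound below uses the rational approximation of Newman [13], in the manner of Beigel, Reingold and Spielman [3].

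**Theorem 7:** Every separable problem with margin $\gamma$ has an error-free utility model of degree $O(m^2\log m\,\log(2/\gamma))$. Conversely, there is a separable problem with margin $\gamma$ on which $\rho(f)>\frac12+\frac1m+\varepsilon$ requires degree at least $\varepsilon\log_B(1/\gamma)/(2N^2)$.

*Proof:* For the second statement, use (7) with $L=\lfloor\log_B(1/\gamma)\rfloor+1$ and $g_{ij}=B^{-L}x_{ij}$.

For the first, let $J=\lceil\log_2(1/\gamma)\rceil$ and $n=\lceil\log_9(2m)\rceil$, and define

$$H(z)=\prod_{a=0}^J(z+2^{-a})^{2n},\qquad\varphi(z)=\frac{H(z)}{H(z)+H(-z)}.$$

The denominator is positive for all real $z$. For $z\in[\gamma,1]$, all ratios $|z-2^{-a}|/(z+2^{-a})$ are at most 1, and the one with $a=\lceil\log_2(1/z)\rceil$ is at most $1/3$. Hence

$$0\le\varphi(-z)=1-\varphi(z)\le9^{-n}\le\frac1{2m}.$$

The scores $\sum_{j\ne i}\varphi(g_{ij}(x))$ thus differ from $m-\tau(i)$ by less than $1/2$, so sorting them yields $\tau$. Multiply all scores by the positive function $\prod_{i<j}(H(g_{ij})+H(-g_{ij}))$. This preserves their order and turns them into polynomials of degree at most $2n(J+1)N$. $\square$

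For fixed $m\ge3$, a small improvement on the pivot model therefore requires the same order of degree, in the worst case, as perfect prediction.

### D. Valued Preferences

For soft-linear problems, Theorem 2 only gives a quadratic guarantee. The next result shows that this cannot be avoided. In particular, utility models need not retain any fixed fraction of the correlation achieved by RPC. We use Khintchine's inequality $\mathbb E|\sum a_p\xi_p|\ge(\sum a_p^2/2)^{1/2}$, valid for real $a_p$ and independent uniform signs $\xi_p$ [16].

**Theorem 8:** For all $m\ge13$ and $k\ge1$, there is a soft-linear problem with

$$0<\rho_{\rm RPC}\le(2m)^{-1/2}\qquad\text{and}\qquad\rho_k\le5\,\rho_{\rm RPC}^2.$$

*Proof:* Draw a uniform ranking $\omega$ and independent uniform signs $\xi_1,\dots,\xi_m$. Put $T_{ij}=\xi_i\xi_j\,s_{ij}(\omega)$ for $i\neq j$, and define $x$ by (6). Choose $\tau$ uniformly from the following three rankings:

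- the labels with $\xi_i=1$ followed by the others, each group ordered as in $\omega$;
- the labels with $\xi_i=-1$ followed by the others, each group ordered as in $\omega$;
- the reverse of $\omega$.

Checking the cases $\xi_i=\xi_j$ and $\xi_i\neq\xi_j$ shows that $\mathbb E[s_{ij}(\tau)\mid\omega,\xi]=T_{ij}/3$. Hence $\bar s_{ij}=T_{ij}/3$. The problem is soft-linear, with $g_{ij}=x_{ij}$ and any admissible $F$ that equals $2/3$ on $[B,B^L]$. Moreover, $\bar r_i-\bar r_j=Z_{ij}/3$, where

$$Z_{ij}=2T_{ij}+\sum_{p\ne i,j}(T_{ip}-T_{jp}).$$

By (3), $\rho_{\rm RPC}=\mathbb E|Z_{12}|/(2(m+1))$.

Fix $\omega,\xi_1,\xi_2$, and let $n$ be the number of labels $p>2$ with $\xi_1s_{1p}(\omega)\neq\xi_2s_{2p}(\omega)$. Then $|Z_{12}|$ is distributed as twice the absolute value of a sum of $n+1$ independent signs. Flipping $\xi_1$ replaces $n$ by $m-2-n$. Thus $\mathbb EZ_{12}^2=2m$. Since $\sqrt{n+1}+\sqrt{m-1-n}\ge\sqrt m$, Khintchine's inequality gives $\mathbb E|Z_{12}|\ge\sqrt{m/2}$. Therefore

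$$\frac{m}{8(m+1)^2}\le\rho_{\rm RPC}^2\le\frac1{2m}. \tag{8}$$

Averaging over $\xi$ shows that $\mathbb E[\chi_G(T)\,T_{ab}]=0$ unless the vertices of odd degree in $G$ are exactly $a$ and $b$. So $|\mathbb E[\chi_G(T)Z_{ij}]|$ is at most 2 if these vertices are $i$ and $j$, and at most 1 otherwise. For the graphs $G_{ij}$ of Lemma 4, the first case occurs for at most $m-1$ pairs. By (1),

$$\rho_k\le\frac{N+m-1}{3Q}+\delta=\frac{m+2}{2m(m+1)}+\delta .$$

The first term is $4(m+1)(m+2)/m^2$ times the lower bound in (8). This factor is less than 5 for $m\ge13$, so it suffices to take $L$ large. $\square$

## V. ENSEMBLES THAT ARE TRANSITIVE EVERYWHERE

The base learners in Theorem 6 are transitive on all instances that occur, but for $m\ge3$ they produce cycles elsewhere in $\mathbb R^l$. We now describe what remains if this is forbidden.

### A. A Decomposition

Consider affine functions $g_{ij}=-g_{ji}$, none of them identically zero. We call this ensemble *transitive* if its signs define a ranking at every $x\in\mathbb R^l$ outside the zero sets.

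A set $K$ of labels is a *block* if, for each $v\notin K$, the functions $g_{vi}$ with $i\in K$ are positive multiples of one another. The labels of a block always occupy consecutive positions. A block is *proper* if $2\le|K|<m$.

Let $V$ be the vector space of affine functions, and call the line $c_{ij}=\mathbb R g_{ij}$ the *color* of the pair $ij$. In a transitive ensemble, some nontrivial nonnegative combination of $g_{vi},g_{ij},g_{jv}$ vanishes, for any three labels $v,i,j$. Otherwise, a linear functional on $V$ would be positive on all three. The functionals $g\mapsto a\,g(x)$, with $a\ne0$ and $x$ outside the zero sets, are dense in the dual space. So the three functions would have equal signs at some such $x$, which is a cycle.

This relation has three consequences.

- **(T1)** The colors of a triangle span a space of dimension at most 2.
- **(T2)** If $c_{vi}=c_{vj}\neq c_{ij}$, then $g_{vi}$ is a positive multiple of $g_{vj}$.
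- **(T3)** If $g_{ab}=\mu_{ab}(u_a-u_b)$ on a triangle whose three points $u_a\in V$ are not collinear, then the three factors $\mu_{ab}$ have the same sign.

Call a set $A$ of labels *solid* if there are distinct points $u_a\in V$, $a\in A$, not contained in an affine plane, such that $u_a-u_b\in c_{ab}$ for all $a\neq b$. For a subspace $W\subseteq V$, let $\Gamma_W$ be the graph of all pairs whose color is not contained in $W$.

Every component of $\Gamma_W$ is a block. Indeed, if $ij$ is an edge and $v$ lies outside its component, then (T1) forces $c_{vi}=c_{vj}$, and (T2) applies.

**Lemma 9:** If a transitive ensemble has no solid set, then $\Gamma_W$ is disconnected for some $W$ of dimension at most 2.

*Proof:* We use induction on $m$. For $m=2$, take $W=c_{12}$. For $m>2$, delete a label $v$ and obtain $W$ for the remaining labels, with components $K_1,\dots,K_n$, $n\ge2$. These are blocks of the smaller ensemble, so all pairs between $K_a$ and $K_b$ have one color $q_{ab}\subseteq W$. We may assume that $v$ has a $\Gamma_W$-neighbor $w_a$ in every $K_a$, since otherwise $\Gamma_W$ is already disconnected.

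*Case 1: All edges of $\Gamma_W$ at $v$ have the same color $c$.* If every pair at $v$ has this color, then $v$ is isolated in $\Gamma_c$. Otherwise, some $K_a$ contains a label $w$ with $c_{vw}\subseteq W$. For every such $w\in K_a$ and every $b\neq a$, (T1) for $v,w,w_b$ gives $c_{vw}=q_{ab}$. So all these colors equal one color $q$. Every pair leaving $K_a$ has color $q$ or $c$, and $\Gamma_{q+c}$ is disconnected.

*Case 2: These edges have at least two colors.* As $n\ge2$, we can choose the $w_a$ so that the colors $c_a=c_{vw_a}$ are not all equal.

Suppose that three of them, say $c_1,c_2,c_3$, are linearly independent. By (T1), $c_2$ and $c_3$ lie in $c_1+W$. We can thus choose nonzero $y_a\in c_a$, $a=1,2,3$, that are congruent modulo $W$. Again by (T1),

$$y_a-y_b\in(c_a+c_b)\cap W=q_{ab}.$$

The points $0,y_1,y_2,y_3$ then make $\{v,w_1,w_2,w_3\}$ solid, a contradiction.

Hence the $c_a$ span a two-dimensional space $W'$. Given $w\in K_a$, choose $b$ with $c_b\neq c_a$. Two applications of (T1) give $q_{ab}\subseteq W'$ and $c_{vw}\subseteq c_b+q_{ab}\subseteq W'$. So $v$ is isolated in $\Gamma_{W'}$. $\square$

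**Lemma 10:** If a transitive ensemble has a solid set and no proper block, then there are $u_1,\dots,u_m\in V$ such that each $g_{ij}$ is a positive multiple of $u_i-u_j$.

*Proof:* Let $A$ be a solid set of maximum size. For $v\notin A$, consider the lines $u_a+c_{va}$, $a\in A$. By (T1), any two of them meet in the projective closure of $V$. They do not lie in one plane, and so they have a unique common point $z_v$. To see this, take two distinct lines, meeting in $z$ and spanning a plane. Every line of the family outside this plane must pass through $z$. Every line inside the plane meets such a line, and so it also passes through $z$.

By maximality, $z_v$ is one of the $u_a$ or lies at infinity. Put $z_a=u_a$ for $a\in A$, and let $K_a=\{v:z_v=u_a\}$ and $K=\bigcup_aK_a$.

We claim that, for $v\in K_a$ and $w\notin K_a$, the line $u_a+c_{vw}$ passes through $z_w$. If $v$ or $w$ belongs to $A$, this follows from the definitions. Otherwise, replacing $a$ by $v$ gives a solid set with the same points. So $u_a+c_{vw}$ and the lines $u_b+c_{bw}$, $b\ne a$, have a common point. The latter lines pass through $z_w$. They are not all equal, because the points $u_b$, $b\neq a$, are not collinear. The common point is therefore $z_w$, as claimed.

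Suppose that some $w$ lies outside $K$. By the claim, all pairs between $w$ and $K$ have the same color $c$. If $v,v'\in K$ and $z_v-z_{v'}\notin c$, then $c_{vv'}\neq c$, and (T2) makes $g_{wv}$ a positive multiple of $g_{wv'}$. Such pairs connect $K$, since its points are not collinear. So $K$ would be a proper block. Hence $K$ contains all labels.

For $v\in K_a$ and $w\in K_b$ with $a\neq b$, the claim gives $g_{vw}=\mu_{vw}(u_a-u_b)$. Choose $d\in A$ with $u_d$ off the line through $u_a$ and $u_b$. By (T3), $\mu_{vw}$ has the sign of $\mu_{wd}$, whichever $v\in K_a$ is taken. Thus each $K_a$ is a block, hence a singleton, and $A$ contains all labels.

Finally, $\mu_{ab}$ and $\mu_{ad}$ always have the same sign. If $u_a,u_b,u_d$ are not collinear, this is (T3). If they are, compare both factors with $\mu_{ae}$ for a point $u_e$ off their line. So all factors have one sign, which we make positive by negating the $u_a$ if necessary. $\square$

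**Theorem 11:** Every transitive ensemble has at least one of the following properties.

(i) It ranks exactly as a linear utility model does, outside the zero sets.

(ii) Its functions $g_{ij}$ span a space of dimension at most 2.

(iii) It has a proper block.

*Proof:* Suppose that (iii) fails. If there is a solid set, Lemma 10 gives (i). If not, take $W$ from Lemma 9. The components of $\Gamma_W$ are blocks and hence singletons. So all colors lie in $W$, which is (ii). $\square$

*Remark:* A proper block splits the ensemble into two smaller transitive ensembles. The inner one lives on the block, and the outer one keeps a single representative of it. Repeating this step leaves pieces of types (i) and (ii).

If all pieces have type (i), then $\rho_1=\kappa_1=1$ for every problem that the ensemble separates. This follows by induction: give each label of a block the outer utility of its representative plus $\varepsilon$ times its inner utility, and let $\varepsilon\to0$. Any advantage of the ensemble thus comes from pieces of type (ii). Their rankings depend only on the direction of a vector $(g(x),g'(x))\in\mathbb R^2$.

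### B. Connections with Decision Theory

Gilboa and Schmeidler [7] derive linear utilities from transitive, pairwise linear comparisons on nonnegative count vectors. They require a *diversity* axiom, by which any four labels occur in all 24 orders. O'Callaghan [14] weakens this axiom and adds a condition on extensions to new kinds of cases. Theorem 11 assumes transitivity on a larger domain, but it needs no diversity and it describes the exceptions.

The concurrency argument in Lemma 10 is the classical one behind Desargues' theorem. The induction in Lemma 9 is modeled on the proof in [8] of Gallai's theorem [6] on colorings without three-colored triangles.

## VI. CONCLUSION

We have determined the worst-case cost of replacing error-free linear pairwise classifiers by utility functions. It is the same for every fixed polynomial degree, and a model built around one random pivot is optimal in the worst case. With valued preferences, the attainable correlation can fall to the order of its square.

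These results concern what the models can express, not how many examples are needed to train them. The extremal problems use $m(m-1)/2$ features with widely varying magnitudes, and the exact cost for a fixed number of features remains open. So do the best constant in the quadratic law, which lies between $1/2$ and $5$ for large $m$, and the sharpness of that law for the logistic link.
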